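# How much can an extreme learning machine degrade? A sharp assessment

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extreme learning machine (ELM) draws its hidden neurons at random and fits only the output weights. Lin, Liu, Fang and Xu asked for which activation functions this degrades the generalization capability of a fully trained feed-forward neural network (FNN). We determine how large the degradation can be. For every activation function, if trained networks approximate the $r$-smooth functions of $d$ variables at the rate $n^{-\alpha}$, then a suitable untrained hidden layer attains $n^{-\beta}$, where $1/\beta=1/\alpha+d/r$. We prove that this relation is sharp for every $\alpha\le r/d$, up to an arbitrarily small loss in $\alpha$. In particular, there is a $C^\infty$ activation function with one hidden parameter for which FNN learns from $m$ samples at the almost minimax rate $m^{-2r/(2r+d)+\varepsilon}$, while no ELM learns faster than $m^{-r/(r+d)}$. This holds for every random mechanism, every number of neurons and every $l^2$ regularization parameter. We also prove a polynomial degradation for additive neurons $g(w\cdot x+b)$ in every dimension, for sufficiently smooth targets.

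## I. Introduction

An extreme learning machine [1] is a feed-forward neural network whose hidden parameters are chosen without looking at the samples. Training is then a linear least squares problem. ELM is a universal approximator [2], but universality does not tell us what this saving costs in prediction accuracy.

Liu, Lin, Fang and Xu [3] showed that, for several activation functions, ELM almost attains the minimax rate $m^{-2r/(2r+d)}$ on $r$-smooth regression functions. The sequel [4] put forward the Gaussian kernel as a degrading activation function, with the rate $m^{-r/(r+d)}$, and proposed $l^2$ regularization as a remedy. It ended by asking which activation functions degrade and which do not. The lower bounds in [4] are stated for $d=1$ and for one prescribed relation between the kernel width, the number of neurons and $m$. They leave open whether a better tuned ELM can always avoid the degradation.

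Other work has mostly enlarged the non-degrading class. Target-independent hidden layers attain the optimal approximation rate for smooth non-polynomial activation functions [5], for ReLU powers in a range of smoothness [6], and for sigmoidal and analytic functions with well-spread parameters [7], [8]. Lower bounds such as those of [9] depend on the geometry of the hidden parameters. The classical separations between adaptive and non-adaptive methods [10]–[12] exploit a weakness of all linear methods. They give nothing on the smoothness classes of [3], [4], where linear methods are optimal.

This paper contains three results. First, the loss is bounded for every activation function. If FNN approximates optimally with $n$ neurons, then ELM matches it with about $n^2$ neurons, and learns at the rate $m^{-r/(r+d)}$ up to a logarithm. Second, this loss occurs, and neither the random mechanism nor $l^2$ regularization can remove it. Thus the exponent that appeared in [4] is the worst case over all activation functions. Third, a polynomial loss occurs even for ordinary additive neurons. To our knowledge, these are the first separations of ELM from FNN learning on these classes that do not depend on a particular random mechanism.

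The difficulty lies in keeping FNN able to generalize. One can store a code for every target inside an activation function, in the spirit of Maiorov and Pinkus [13]. But this takes exponentially many distinct neurons, and the capacity bound for FNN is lost. We use polynomially many. Each neuron carries a small useful part and a large disturbance. The disturbances cancel when the selected neurons describe a consistent computation in a tree of hash functions. Every target has such a computation, but a small set of neurons supports only a few linearly independent outputs.

The construction borrows hash trees [14], unique-neighbor expansion [15], and the encoding of constraints by indicator vectors [16]. Inequality (5) below is of the subspace design type [17]. The upper bound uses the greedy argument for reduced bases [18], [19].

Section II fixes the setting and gives the universal bound. Section III shows that it is attained. Section IV treats additive neurons. Section V contains the proofs, and Section VI discusses what remains open.

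## II. A universal bound on the degradation

### A. ELM and FNN learning

Let $I^d=[0,1]^d$. The samples $\mathbf z=(x_i,y_i)_{i=1}^m$, $m\ge2$, are drawn independently from a distribution $\rho$ on $I^d\times[-1,1]$. We write $\rho_X$ for its marginal, $f_\rho$ for its regression function, and $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$. The norm $\|\cdot\|_2$ refers to Lebesgue measure on $I^d$.

For $r=u+v$, with $u\in\mathbf N_0$ and $0<v\le1$, let $\mathcal F^r$ consist of the functions bounded by $1$ whose partial derivatives of order $u$ are $v$-Hölder with constant $1$.

As in [4], an activation function is a family $\phi(w,x)$ of bounded Borel functions of $x$, indexed by a hidden parameter $w$. Put
$$\mathcal H(\mathbf w)=\operatorname{span}\{\phi(w_1,\cdot),\dots,\phi(w_n,\cdot)\}.$$
A *random mechanism* is any distribution of $\mathbf w=(w_1,\dots,w_n)$, drawn independently of $\mathbf z$. It may depend on $m,r,d$ and $\rho_X$. The ELM estimator is $f_{\mathbf z,\lambda}=\sum_j a_j\phi(w_j,\cdot)$, where $a$ minimizes
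$$\frac1m\sum_{i=1}^m\Big(\sum_{j=1}^na_j\phi(w_j,x_i)-y_i\Big)^2+\lambda|a|_2^2.\tag{1}$$
The parameter $\lambda\ge0$ may depend on $m$ and $\mathbf w$. For $\lambda=0$ we take the usual Moore–Penrose solution.

Let $\mathcal N_n$ be the union of all the spaces $\mathcal H(\mathbf w)$ with $n$ neurons. Let $\mathcal N_n(B)$ be the union of those whose hidden parameters are bounded by $B$. The FNN estimator is a least squares minimizer over $\mathcal N_n(B)$. Output weights are unrestricted for both methods.

With $\pi$ denoting truncation to $[-1,1]$, the risk of an estimator is
$$\mathcal R(\hat f)=\mathbf E\|\pi\hat f-f_\rho\|_\rho^2 .$$
The minimax rate for $f_\rho\in\mathcal F^r$ is $m^{-2r/(2r+d)}$ [20, Chap. 3]. A least squares minimizer over a class $\mathcal G$ of pseudo-dimension $V\ge1$ satisfies [20, Theorem 11.5]
$$\mathcal R(\hat f)\le C\frac{V\log m}{m}+2\inf_{g\in\mathcal G}\|g-f_\rho\|_\rho^2.\tag{2}$$

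Our lower bounds use only the following family $\mathcal M^r$ of distributions. The input is uniform on $I^d$, and $y=f(x)\pm\frac12$ with an independent fair sign, where $f\in\mathcal F^r$ and $|f|\le\frac12$. Positive constants $c,C$ never depend on $m$, $n$, $\lambda$ or the mechanism.

### B. The bound

**Theorem 1.** *Let $\phi$ and $\rho_X$ be arbitrary, and let $\alpha>0$. Suppose that*
$$\sup_{f\in\mathcal F^r}\inf_{g\in\mathcal N_n}\|f-g\|_\rho\le C_0n^{-\alpha}\quad\text{for all }n.$$
*Define $\beta$ by*
$$\frac1\beta=\frac1\alpha+\frac dr.\tag{3}$$
*Then for every $n$ there are $w_1,\dots,w_n$ with*
$$\sup_{f\in\mathcal F^r}\inf_{g\in\mathcal H(\mathbf w)}\|f-g\|_\rho\le Cn^{-\beta}.$$
*Moreover, for every $m$ there is an i.i.d. random mechanism such that, whenever $f_\rho\in\mathcal F^r$,*
$$\mathcal R(f_{\mathbf z,0})\le C(m/\log m)^{-2\beta/(2\beta+1)}.$$

If the hypothesis holds for Lebesgue measure, one mechanism serves all marginals with a given bound on their density. In the main case $\alpha=r/d$, we get $\beta=r/(2d)$ and the learning exponent $r/(r+d)$.

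## III. A degradation that regularization cannot remedy

The proof of Theorem 1 pools the neurons of many trained networks and makes no attempt to share neurons between them. Our main result shows that, in general, nothing better is possible.

**Theorem 2.** *Let $d\in\mathbf N$, $p\ge1$ and $0<\varepsilon<1$. There are $A>0$ and $\phi\in C^\infty(\mathbf R\times I^d)$, bounded together with each of its derivatives, such that the following holds for every $r>0$. Put*
$$\alpha=\frac r{pd},\qquad\beta=\frac r{(p+1)d},$$
*so that (3) is satisfied.*

*(i) Every $f\in\mathcal F^r$ is within $Cn^{-(1-\varepsilon)\alpha}$ of $\mathcal N_n(n^A)$ in the uniform norm. For a suitable $n\le m$, the FNN estimator over this class satisfies*
$$\mathcal R(\hat f)\le Cm^{-2\alpha/(2\alpha+1)+\varepsilon}$$
*for every $\rho$ with $f_\rho\in\mathcal F^r$.*

*(ii) For all $n$ and all $w_1,\dots,w_n$,*
$$\sup_{f\in\mathcal F^r}\inf_{g\in\mathcal H(\mathbf w)}\|f-g\|_2\ge cn^{-\beta}.$$

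*(iii) For all large $m$, all $n$, all random mechanisms and all $\lambda\ge0$,*
$$\sup_{\rho\in\mathcal M^r}\mathcal R(f_{\mathbf z,\lambda})\ge cm^{-2\beta/(2\beta+1)}.$$

For $p=1$, FNN is almost minimax optimal, while every ELM is limited to $m^{-r/(r+d)}$. For Lipschitz functions of one variable, the two rates are $m^{-2/3+\varepsilon}$ and $m^{-1/2}$.

Part (iii) allows $n\gg m$, dependent neurons, and hidden parameters of any size. So adding neurons and regularizing, as proposed in [4], is not a general remedy. The theorem also shows that smoothness of $\phi$, a small number of hidden parameters, and pseudo-dimension $O(n\log n)$ do not together rule out degradation.

## IV. Degradation with additive neurons

The most common neurons have the form $g(w\cdot x+b)$. Here ELM has more freedom, since it can dilate and translate any part of $g$. If $g$ is $C^\infty$ and non-polynomial on some interval, this freedom already gives the optimal rate [5]. We therefore use a step function.

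**Theorem 3.** *Let $d\in\mathbf N$, $r>0$ and $0<\varepsilon<1$, and put*
$$\alpha=\frac rd,\qquad\beta=\frac r{d+1}+54.$$
*There is a bounded $g:\mathbf R\to\mathbf R$, constant on each $[u,u+1)$, $u\in\mathbf Z$, such that the neurons $g(w\cdot x+b)$ have the following properties.*

*(i) Assertion (i) of Theorem 2 holds for some $A$.*

*(ii) For all large $n$ and any $n$ neurons with hidden parameters bounded by $e^n$, some $f\in\mathcal F^r$ satisfies $\|\pi P-f\|_2\ge n^{-\beta}$ for every $P$ in their span.*

*(iii) Fix $A'>0$ and let $m$ be large. Consider any mechanism whose hidden parameters are bounded by $m^{A'}$, and for which the least squares minimizer is unique in $L^2(I^d)$ with probability at least $3/4$. Then*
$$\sup_{\rho\in\mathcal M^r}\mathcal R(f_{\mathbf z,0})\ge cm^{-2\beta/(2\beta+1)}.$$

For $r>54d(d+1)$ and small $\varepsilon$, this is a polynomial degradation. The number $54$ has not been optimized. When $d=1$ and $r\to\infty$, the ratio $\beta/\alpha$ tends to $1/2$, the extreme value allowed by Theorem 1.

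## V. Proofs

### A. Proof of Theorem 1

Put $a=r/d$ and let $J$ be a power of two. For each $f\in\mathcal F^r$, choose a network with $\lceil J^{a/\alpha}\rceil$ neurons within $CJ^{-a}$ of $f$. Let $\mathcal G$ be the bounded set of these networks. By Jackson's theorem, for each $j\le J$ the set $\mathcal G$ lies within $C_1j^{-a}$ of a space of dimension at most $j$.

Following [18], [19], let $\sigma_i=\sup_{g\in\mathcal G}\operatorname{dist}(g,\operatorname{span}\{g_1,\dots,g_i\})$, and choose $g_{i+1}\in\mathcal G$ at distance at least $\sigma_i/2$ from this span.

For $j\le J$, project $g_{2j+1},\dots,g_{4j}$ onto the orthogonal complement of $g_1,\dots,g_{2j}$, and form their Gram matrix. Its determinant is at least $(\sigma_{4j}/2)^{4j}$. Its trace is at most $2j\sigma_{2j}^2$, and its $j$ smallest eigenvalues sum to at most $2jC_1^2j^{-2a}$. The arithmetic–geometric mean inequality, applied to each half of the spectrum, gives
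$$\sigma_{4j}^2\le8C_1j^{-a}\sigma_{2j}.$$
By induction over powers of two, $\sigma_J\le CJ^{-a}$. Hence the $J\lceil J^{a/\alpha}\rceil$ neurons of $g_1,\dots,g_J$ span a space within $CJ^{-a}$ of every $f\in\mathcal F^r$. Since $a/(1+a/\alpha)=\beta$, the first assertion follows.

Now draw $\lceil n\log(nm)\rceil$ hidden parameters uniformly from $\{w_1,\dots,w_n\}$. All $n$ of them appear with probability at least $1-1/m$. By (2), the risk is at most $C(n\log m/m+n^{-2\beta})$. Take $n\asymp(m/\log m)^{1/(2\beta+1)}$. ∎

### B. Proof of Theorem 2

We need six lemmas. The first two contain the combinatorial construction. Write $[k]=\{1,\dots,k\}$, and fix integers $2\le k\le\kappa$.

**Lemma 1.** *Let $s\in\mathbf N$, $q=2^{10}s^2$ and $\Sigma=\{0,\dots,q-1\}$. There are maps $h_1,\dots,h_{8\kappa}:\Sigma^k\to\Sigma$ such that every nonempty $B\subset\Sigma^k$ with $|B|\le s$ has an element isolated by at least $4\kappa$ of them. Here $h_u$ isolates $b$ if $h_u(b)\notin h_u(B\setminus\{b\})$.*

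*Proof.* Choose all values independently and uniformly. Fix $B$ with $|B|=j$ and reveal the values $h_u(b)$, $b\in B$, one at a time. Call $(u,b)$ a repeat if $h_u(b)$ equals an earlier value of $h_u$. Given the past, this has probability at most $s/q$.

If $B$ violates the assertion, there are more than $4\kappa j$ non-isolated pairs $(u,b)$, hence more than $2\kappa j$ repeats. So the total probability of failure is at most
$$\sum_{j\ge1}q^{kj}\,2^{8\kappa j}(s/q)^{2\kappa j}\le\sum_{j\ge1}4^{-\kappa j}<1.\qquad∎$$

**Lemma 2.** *Let $\ell\ge2$, $L=k^\ell$ and $M=\kappa^\ell$. There are matrices $U$ and $S$ with entries in $\{0,\pm1\}$ and with $N$ columns each, where $L^2\le N\le L^{C}$ and $C=C(k,\kappa,d)$. The matrix $S$ has $L$ rows. Each column has at most $9\kappa$ nonzero entries in $U$ and at most $k$ in $S$. Writing*
$$V(E)=\{Sc:\ Uc=0,\ \operatorname{supp}c\subset E\},\qquad E\subset[N],$$
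*we have the following.*

*(a) For $y\in\mathbf R^L$ and $j\in\mathbf N$, there is $c\in\ker U$ with at most $(j+1)8^\ell M$ nonzero entries, $|c|_\infty\le3|y|_\infty$, and $|Sc-y|_\infty\le2^{1-j}|y|_\infty$.*

*(b) If $|E|\le M^{d+1}$, then $\dim V(E)\le\kappa|E|/M$.*

*(c) If the columns of $U$ indexed by $E$ have rank at most $D\le LM/(2\kappa)$, then $\dim V(E)\le2\kappa D/M$. Moreover, $\operatorname{rank}U\ge LM/(2\kappa)$.*

*Proof.* Apply Lemma 1 with $s=M^{d+1}$. We build a circuit with $\ell$ layers. The gates of layer $i$ are the pairs
$$(t,v),\qquad t\in[8\kappa]^{i-1},\quad v\in[k]^{\ell-i}.$$
Every gate reads a tuple $b\in\Sigma^k$. The gates of the first layer read disjoint groups of $k$ out of $L$ inputs. For each $u\in[8\kappa]$, a gate $(t,(v,j))$ below the last layer sends $h_u(b)$ along a wire to the $j$th input of the gate $((t,u),v)$. There are at most $8^\ell M$ gates.

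The columns are indexed by pairs (gate, $b$), and the rows of $U$ by pairs (wire, symbol). A column of $U$ has $+1$ for each symbol that its gate sends along a wire when reading $b$, and $-1$ for each symbol that it receives from a wire. The rows of $S$ are indexed by the inputs. A first-layer column of $S$ has $1$ at each input where it reads the symbol $1$. All other entries are zero. The size bounds follow.

(a) Run the circuit on $e\in\{0,1\}^L$, and let $c$ indicate the tuple read by each gate. Then $Uc=0$ and $Sc=e$. For general $y$, write
$$y=|y|_\infty\Big(-\mathbf 1+2\sum_{i\ge1}2^{-i}e^{(i)}\Big),\qquad e^{(i)}\in\{0,1\}^L,$$
and truncate the sum at $i=j$.

(b) For a vector indexed by the columns of some gates, let $P_u$ sum its entries over the fibers of $h_u$, separately in each gate. We claim that every space $Y$ of such vectors, supported on a common set of at most $s$ columns, satisfies
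$$\sum_{u=1}^{8\kappa}\dim P_uY\ge4\kappa\dim Y.\tag{4}$$
Suppose $Y\ne0$. Choose a gate that meets the support of $Y$, and apply Lemma 1 to the part of the support in that gate. This gives a column $b$. The subspace $Y'=\{y\in Y:y_b=0\}$ has codimension one. If $h_u$ isolates $b$, then $y_b$ is a coordinate of $P_uy$ for all $y\in Y$, so $\dim P_uY\ge\dim P_uY'+1$. Induction proves (4).

Now choose $Y\subset\ker U$, supported in $E$, which $S$ maps bijectively onto $V(E)$. Let $Y_t$ be its restriction to the gates with first index $t$. Since $S$ involves only the first layer, $\dim Y_\emptyset=\dim V(E)$. The equation $Uc=0$ expresses $P_uc_t$ as a linear function of $c_{(t,u)}$. Therefore
$$\sum_{u=1}^{8\kappa}\dim Y_{(t,u)}\ge4\kappa\dim Y_t.\tag{5}$$
Different $t$ use disjoint columns. Iterating (5) up to the last layer gives
$$|E|\ge(4\kappa)^{\ell-1}\dim V(E)\ge(M/\kappa)\dim V(E).$$

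(c) Let $E_0\subset E$ index a basis of these columns of $U$. The kernel vectors supported in $E$ are spanned by kernel vectors supported in $E_0$ and one further column. Hence $V(E)=V(E')$ for some $E'$ with $|E'|\le D+\dim V(E)\le M^2$. Apply (b) and use $M\ge2\kappa$. The last assertion follows because $V([N])=\mathbf R^L$. ∎

We call $\ell$ the *level* and attach it as a subscript when needed. There are finitely many sets $E$ at each level. So there is $\Gamma_\ell<\infty$ such that
$$\operatorname{dist}_{l^1}(Sc,V(E))\le\Gamma_\ell|Uc|_\infty\quad\text{whenever }\operatorname{supp}c\subset E.\tag{6}$$

Because of the truncation $\pi$, we need lower bounds for approximation in measure. Fix a smooth nonzero $\vartheta\ge0$ supported in $[\frac14,\frac34]^d$. For $\nu\in\mathbf N$ and signs $\omega_j$, put
$$f_\omega(x)=\nu^{-r}\sum_{j\in\{0,\dots,\nu-1\}^d}\omega_j\vartheta(\nu x-j).$$
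We scale $\vartheta$ so that all these functions lie in $\mathcal F^r$ and are bounded by $\frac12$. Then $|\pi g-f_\omega|\ge\min\{|g-f_\omega|,\frac12\}$ for every $g$. Write $\Delta_hf(x)=f(x+he_1)-f(x)$. The next lemma is a standard sign-counting argument (compare [21]).

**Lemma 3.** *There is $c>0$ with the following property. Let $\nu^d\ge64$, and let $F$ be a space of Borel functions with $\dim F\le\nu^d/64$. For at least half of the $\omega$, every $P\in F$ satisfies $|f_\omega-P|\ge c\nu^{-r}$ on a set of measure at least $c$. If $0<h\le c/\nu$, the same holds for $\Delta_hf_\omega$, with threshold $ch\nu^{-r}$.*

*Proof.* Put $Q=\nu^d$. In both cases there is a set $Z\subset[0,1/\nu)^d$ of measure at least $c'/Q$ such that, on $Z+j/\nu$, the target has sign $\omega_j$ and modulus above the threshold.

For fixed $y\in Z$, Sauer's lemma allows at most $(64e)^{Q/64}$ patterns $(\mathbf 1\{P(y+j/\nu)>0\})_j$. By Hoeffding's inequality, a random $\omega$ is within Hamming distance $Q/4$ of one of them with probability at most $(64e)^{Q/64}e^{-Q/8}\le\frac14$.

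Hence, for at least half of the $\omega$, this happens on at most half of $Z$. For such $\omega$, every $P$ has the wrong sign or vanishes on a part of $\bigcup_j(Z+j/\nu)$ of measure at least $c'/8$. ∎

Let $T_1,T_2,\dots$ be the tensor Chebyshev polynomials on $I^d$, ordered by degree. For a given $L$, put
$$\mathcal Ag(x)=\tfrac12\big(g(x)+g(x+he_1)\big),\qquad h=3^{-L}/2.$$
This operator annihilates $\cos(2\pi3^ix_1)$ for every $i\ge L$.

**Lemma 4.** *There are an absolute constant $c_0>0$ and constants $C_L$ with the following property. Let $P\in\operatorname{span}\{T_1,\dots,T_{L^2}\}$, and let $z=\sum_{i\ge0}b_i\cos(2\pi3^ix_1)$ be a finite sum. If $|P+z|\le t$ outside a set of measure $c_0$, then $|b|_2\le C_Lt$.*

*Proof.* Write $P+z=P'+z'$, where $z'$ contains the cosines with $i\ge L$. The operator $\mathcal A$ is injective on algebraic polynomials and on trigonometric polynomials in $x_1$ of degree below $3^L$. It preserves each of these two independent spaces. So it is injective on the finite-dimensional space containing $P'$.

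For small $c_0$, we have $|\mathcal AP'|\le t$ on a set of measure at least $\frac12$. In a finite-dimensional space of analytic functions, such a bound controls the norm. Otherwise a normalized limit would vanish on a set of positive measure. Thus the coefficients and the uniform norm of $P'$ are at most $C_L't$.

It follows that $|z'|\le(C'_L+1)t$ outside a set of measure $c_0$. Lacunary sums satisfy $\|z'\|_4\le C\|z'\|_2$ [22, Chap. V, §8]. If $c_0$ is small enough, the Paley–Zygmund inequality gives $\|z'\|_2\le2(C'_L+1)t$. ∎

We now define the activation function. Choose $k$ with $k^\varepsilon>16$, and let $\kappa=\lceil k^p\rceil$. Then $L^p\le M\le2^\ell L^p$. To each row $j$ of each $U_\ell$, assign a different function $z_{\ell,j}$ from $\{\cos(2\pi3^ix_1)\}_{i\ge0}$. The *atoms* of level $\ell$ are
$$\psi_{\ell,a}=\sum_j(U_\ell)_{ja}\,z_{\ell,j}+\tau_\ell\sum_{v\le L_\ell}(S_\ell)_{va}\,T_v,\qquad a\in[N_\ell],$$
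where $0<\tau_\ell\le1$ will be chosen in Lemma 6. Note that $|\psi_{\ell,a}|\le10\kappa$.

List the atoms level by level as $\psi_1,\psi_2,\dots$. Take $\chi\in C_c^\infty(-\frac12,\frac12)$ with $\chi(0)=1$, and set
$$\phi(w,x)=\sum_{j\ge1}\epsilon_j\chi(w-j)\psi_j(x).$$
The numbers $\epsilon_j>0$ decrease fast enough that each derivative of $\phi$ is bounded. Every neuron is a multiple of a single atom.

The next lemma will show that a nearly unpenalized set of independent disturbances causes a large variance, whatever other neurons are present.

**Lemma 5.** *For each $\ell$ there are $\theta_\ell,\tau_\ell^0>0$ such that the following holds whenever $\tau_\ell\le\tau_\ell^0$. Let $m\le2^{L_\ell}$, and let $E$ index $D\ge1$ linearly independent columns of $U_\ell$. Let $x_0,\dots,x_m$ be independent and uniform, and put $\Phi=(\psi_{\ell,a}(x_i))_{0\le i\le m,\,a\in E}$.*

*With probability at least $1-2^{-\ell-1}$, every positive definite $K$ and every $\mu>0$ with*
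$$K\succeq\mu\Phi\Phi^T,\qquad\lambda_{\min}(K)<\theta_\ell\mu$$
*satisfy, for $G=K^{-1}$,*
$$\sum_{i=0}^m\min\Big\{1,\sum_{j\ne i}\frac{G_{ij}^2}{G_{ii}^2}\Big\}\ge\frac D4.$$

*Proof.* For $\tau_\ell=0$, the atoms in $E$ are analytic and linearly independent. So, almost surely, the submatrix $\Phi_I$ formed by any set $I$ of rows has rank $\min\{|I|,D\}$. There are finitely many pairs $(m,E)$. We can therefore choose $\sigma,\tau_\ell^0>0$ such that, with the stated probability, the first $\min\{|I|,D\}$ singular values of every $\Phi_I$ are at least $\sigma$ for all $\tau_\ell\le\tau_\ell^0$.

Put $\bar m=2^{L_\ell}$ and $\theta_\ell=\gamma^{2(\bar m+2)}/(\bar m+1)$, with $\gamma\in(0,1)$ chosen below. The largest of the $m+1$ numbers $\mu G_{ii}$ exceeds $\gamma^{-2(m+2)}$. Hence one of the intervals
$$[\gamma^{-2j},\gamma^{-2j-2}),\qquad1\le j\le m+1,$$
contains none of them. Let $I\ne\emptyset$ index those that lie above this interval.

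For $i\in I$, put $u^i=Ge_i/G_{ii}$. Its $i$th entry is $1$. Its entries outside $I$ have modulus at most $\gamma$, since $G_{ij}^2\le G_{ii}G_{jj}$. Also,
$$|\Phi^Tu^i|_2^2\le\frac{(u^i)^TKu^i}{\mu}=\frac1{\mu G_{ii}}\le\gamma^2.$$
So $|\Phi_I^Tu^i_I|_2\le C_\ell\gamma$, with $C_\ell$ independent of $\tau_\ell$. Choose $\gamma$ so that $C_\ell\gamma\le\sigma\eta$, where $\eta^2=1/(4\bar m+4)$.

Since $|u_I^i|_2\ge1$, we must have $|I|>D$. The orthogonal projection $\Pi$ onto the range of $\Phi_I$ thus has rank $D$, and $|\Pi u_I^i|_2\le\eta$. Consequently
$$|\Pi e_i|_2^2\le2\min\{1,|u^i-e_i|_2^2\}+2\eta^2.$$
Sum over $i\in I$. The left side sums to $D$, and the last terms sum to at most $\frac12$. ∎

Put $\Lambda_\ell=10\kappa\,2^{L_\ell}/\theta_\ell$. This number does not depend on $\tau_\ell$.

**Lemma 6.** *The numbers $\tau_\ell\le\tau_\ell^0$ can be chosen, independently of $r$, so that the following holds for all large $\ell$. Put $L=L_\ell$ and $D=\lfloor LM_\ell/(2\kappa)\rfloor$, and let $\nu$ be minimal with $\nu^d\ge256L$. For each $j\ge\ell$, let $E_j$ index columns of $U_j$ of rank at most $D$. Let $\mathcal G$ consist of the finite combinations of atoms whose coefficients at each level $j\ge\ell$ are bounded by $\Lambda_j$ outside $E_j$. Then, for at least half of the $\omega$,*
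$$\inf_{g\in\mathcal G}\|\pi g-f_\omega\|_2\ge cL^{-r/d}.$$

*Proof.* Choose $\delta_j>0$ with $\sum_{j\ge\ell}\delta_j\le2^{-L_\ell}/(1+C_{L_\ell})$ for every $\ell$. Let $c^j$ be the coefficient vector of $g\in\mathcal G$ at level $j\ge\ell$. Applying (6) to its part in $E_j$ gives
$$\operatorname{dist}_{l^1}(S_jc^j,V_j(E_j))\le\Gamma_j|U_jc^j|_\infty+(\Gamma_j+k)N_j\Lambda_j.$$
Choose $\tau_j$ with $\tau_j\big(\Gamma_j+(\Gamma_j+k)N_j\Lambda_j\big)\le\delta_j$.

Identify a vector $y$ with $\sum_v y_vT_v$, and put
$$F=\operatorname{span}\{T_1,\dots,T_L\}+\sum_{j\ge\ell}V_j(E_j).$$
By Lemma 2(c), $\dim V_j(E_j)\le L\kappa^{\ell-j}$, which is less than $1$ for $j>2\ell$. Hence $\dim F\le3L$ and $F\subset\operatorname{span}\{T_1,\dots,T_{L^2}\}$. Every $g\in\mathcal G$ has the form
$$g=P+z+e,\qquad P\in F,\qquad\|e\|_\infty\le\frac{2^{-L}(1+|b|_2)}{1+C_L},$$
where $z$ is the cosine part of $g$ and $b$ is its coefficient vector.

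We may assume $\|\pi g-f_\omega\|_2^2\le c_0/4$. Then $|g|\le1$ outside a set of measure $c_0$. Lemma 4 gives $|b|_2\le C_L+2^{-L}(1+|b|_2)$, and therefore $\|e\|_\infty\le2^{1-L}$.

The function $\mathcal A(P+z)$ lies in a fixed space of dimension at most $4L$. By Lemma 3, for half of the $\omega$ it differs from $f_\omega$ by at least $c\nu^{-r}$ on a set of measure $c$. Both $\|e\|_\infty$ and $\|\mathcal Af_\omega-f_\omega\|_\infty$ are $o(\nu^{-r})$. So $|\mathcal A(g-f_\omega)|\ge c\nu^{-r}/2$ on a subset of $\{x_1\le1-h\}$ of measure at least $c-h$. Then $|g-f_\omega|\ge c\nu^{-r}/2$ on a set of measure at least $(c-h)/2$. ∎

*Proof of Theorem 2.* (i) By Jackson's theorem, $f$ is within $CL^{-r/d}$ of a combination of $T_1,\dots,T_L$ with bounded coefficients. Apply Lemma 2(a) with $j=O(\log L)$ and use the output coefficients $c/\tau_\ell$. The cosines cancel. We obtain error $CL^{-r/d}$ with at most $C16^\ell L^p\log L\le CL^{p+\varepsilon}$ atoms, whose indices are at most $L^C$. This proves the approximation bound.

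The class $\mathcal N_n(n^A)$ is a union of at most $(2n^A+1)^n$ spaces of dimension at most $n$. By Sauer's lemma, its pseudo-dimension is $O(n\log(n+1))$. The risk bound follows from (2) with $n\asymp m^{1/(2(1-\varepsilon)\alpha+1)}$.

(ii) In Lemma 6, take the least admissible $\ell$ with $D\ge n$, and let $E_j$ be the set of level-$j$ atoms in use. Since $D\ge cL^{p+1}$, the assertion follows.

(iii) Choose $\ell$ with $L\le m^{1/(p+1+2r/d)}<kL$. For large $m$ we have $m\le2^L$. Take $D$ and $\nu$ as in Lemma 6.

Fix $\mathbf w$ and $\lambda>0$. Then (1) is kernel ridge regression with the kernel
$$\sum_i\phi(w_i,x)\phi(w_i,x')=\sum_{j,a}\mu_{j,a}\psi_{j,a}(x)\psi_{j,a}(x'),$$
where the weights $\mu_{j,a}$ are nonnegative and finitely many are nonzero. For $j\ge\ell$, let $\mu_j\ge0$ be the largest number such that the columns of $U_j$ with $\mu_{j,a}\ge\mu_j$ have rank at least $D$. It exists by Lemma 2(c). The columns in $E_j=\{a:\mu_{j,a}>\mu_j\}$ have rank less than $D$.

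Add an independent uniform point $x_0$. Let $K$ be the kernel matrix at $x_0,\dots,x_m$, plus $m\lambda$ times the identity. Let $\mathcal E$ be the event that $\lambda_{\min}(K)<\theta_j\mu_j$ for some $j\ge\ell$.

*Case 1: $\mathbf P(\mathcal E)\ge\frac12$.* Take $f_\rho=0$. With $G=K^{-1}$, the estimator trained on all points except $x_i$ predicts $-\sum_{j\ne i}(G_{ij}/G_{ii})y_j$ at $x_i$. By the Paley–Zygmund inequality, a Rademacher sum $Z$ satisfies
$$\mathbf E\min\{1,Z^2\}\ge\tfrac1{24}\min\{1,\mathbf EZ^2\}.\tag{7}$$
At each level $j\ge\ell$, apply Lemma 5 to $D$ independent columns of weight at least $\mu_j$. The exceptional events have total probability at most $\frac14$. By (7) and the exchangeability of the $m+1$ points, the risk is at least $cD/m$.

*Case 2: $\mathbf P(\mathcal E)<\frac12$.* Let $K'$ be the submatrix of $K$ for $x_1,\dots,x_m$. The coefficient of $\psi_{j,a}$ in the estimator is
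$$\mu_{j,a}\sum_{i=1}^m(K'^{-1}y)_i\,\psi_{j,a}(x_i).$$
Its modulus is at most $10\kappa m\mu_{j,a}/\lambda_{\min}(K)$. Outside $\mathcal E$, this is at most $\Lambda_j$ for all $j\ge\ell$ and $a\notin E_j$. So the estimator belongs to the class $\mathcal G$ of Lemma 6. For half of the $\omega$, its risk at $f_\rho=f_\omega$ is at least $cL^{-2r/d}$.

In either case, the risk at $0$ plus the average risk over the $f_\omega$ is at least
$$c\min\{L^{p+1}/m,\ L^{-2r/d}\}\ge cm^{-2\beta/(2\beta+1)}.$$
As $\lambda\downarrow0$, the estimator converges pointwise to the Moore–Penrose estimator. So the bound extends to $\lambda=0$ by bounded convergence. Integrating over $\mathbf w$ completes the proof. ∎

### C. Proof of Theorem 3

Use Lemma 2 with $\kappa=k$ and $k^\varepsilon>16$, so that $M=L$. In this subsection, $T_v$ is the Chebyshev polynomial of degree $v-1$ on $[0,1]$. Put
$$P_{\ell,a}=\sum_v(S_\ell)_{va}T_v,\qquad\tau_\ell=\frac1{1+\Gamma_\ell},\qquad J_\ell=L_\ell^{A_1},$$
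where the integer $A_1$ is chosen in the proof of (i). On $[0,1]$ we have $|P_{\ell,a}|\le k$ and $|P'_{\ell,a}|\le2kL_\ell^2$.

Number the pairs $(\ell,a)$ level by level with consecutive integers $q$, starting from $k^2$. Then $L_\ell\le q\le L_\ell^C$. The *block* of $(\ell,a)$ is $[o_q,o_q+J_\ell)$, where $o_q=q^{2A_1+4}$. The gap before this block has length at least $q^{2A_1+2}$, while all blocks up to and including it have total length at most $q^{A_1+1}$. Hence:

(∗) If an interval of length $W$ meets at least two blocks, the blocks that it meets have total length at most $\sqrt W$.

Let $\zeta_u$ and $\xi_{\ell,i,j}$ be independent and uniform on $[-1,1]$. We call them the *variables*. On a cell $[u,u+1)$ outside all blocks, put $g=\zeta_u$. On the cell with $u=o_q+j$ in the block of $(\ell,a)$, put
$$g=\sum_i(U_\ell)_{ia}\,\xi_{\ell,i,j}+\tau_\ell\Big(P_{\ell,a}(j/J_\ell)+\frac{\zeta_u}{J_\ell}\Big).\tag{8}$$
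We call $j$ the offset of the cell. The function $g$ is bounded. The values of the variables will be fixed in Lemma 7.

Consider $n$ neurons $g(z_i(x))$, where $z_i(x)=w_i\cdot x+b_i$ and $n$ is large. We classify them using only their hidden parameters. Uniform norms are taken over $I^d$.

* Choose $W\in[n^{40},2n^{40}]$ such that no $|w_i|_\infty$ lies in $(W,W+n^{39}/2)$. A neuron is *coarse* if $|w_i|_\infty\le W$, and *fine* otherwise.
* Join two fine neurons if $\|z_i-z_j\|_\infty\le n^{-3}$. The connected components are *bundles*.
* Suppose that the smallest interval containing the ranges of all $z_i$ in a bundle meets exactly one block. Then the members of the bundle are *attached* to that block, and we put $t_i=z_i-o_q$.
* Join two neurons attached to blocks of the same level if $\|t_i-t_j\|_\infty\le n^{-3}$. The connected components are *teams*. Each team is a union of bundles, and its functions $t_i$ differ by at most $n^{-2}$.

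For uniform $x$, the density of $z_i(x)$ is at most $1/|w_i|_\infty$. So, by (∗), an unattached fine neuron falls in a block with probability at most $Cn^{-20}$.

For $c\in\mathbf R^n$, put $g_c=\sum_ic_ig(z_i)$. The sum over the fine neurons is, at each $x$, an affine form in the variables. Let $v(x,c)$ be the largest modulus of the coefficient of a variable in this form. Put $\eta=n^{7-\beta}$, and let $\nu$ be minimal with
$$\nu^d\ge64(2^d+k)n^{d/(d+1)}.$$

We need two more lemmas. The first shows that a good approximation can be chosen so that the variables nearly cancel. It uses sample compression [23].

**Lemma 7.** *The variables can be fixed so that the following holds for all large $n$, all hidden parameters bounded by $e^n$, and all $\omega$. If $\|\pi g_{c'}-f_\omega\|_2<n^{-\beta}$ for some $c'$, then there is $c$ such that*
$$|g_c(x)-f_\omega(x)|\le\eta,\qquad v(x,c)\le2\eta\tag{9}$$
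*outside a set of measure $n^{-9}/2$.*

*Proof.* Take $s=n^{13}$ auxiliary independent uniform points $X_1,\dots,X_s$. Call $c$ *feasible* if $|g_c-f_\omega|\le\eta$ at all of them.

For $B\subset[s]$ with $|B|\le n$ and a choice of signs, consider the equations $g_c(X_u)=f_\omega(X_u)\pm\eta$, $u\in B$. Call their Moore–Penrose solution a *candidate*. There are at most $(2s+1)^n$ candidates. A minimal face of the feasible polyhedron is the solution set of such a system. So, if a feasible vector exists, a feasible candidate exists.

The *type* of the neurons consists of the array $(\lfloor z_i(X_u)\rfloor)_{u,i}$ and the set of fine indices. It determines the matrix $(g(z_i(X_u)))_{u,i}$ as an affine function of the variables. For fixed points, counting the faces of a hyperplane arrangement gives at most
$$2^n(Cse^n)^{(d+1)n}\le e^{Cn^2}$$
types. Call a type *separated* if no variable of a fine entry occurs in another row, or in a coarse entry of the same row.

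Fix the points, a separated type, $\omega$, $B$ and the signs. Condition on all variables except those in fine entries of rows outside $B$. This determines the candidate $c$, and the rows outside $B$ are conditionally independent. A row with $v(X_u,c)>2\eta$ meets its feasibility constraint with probability at most $\frac12$. So the probability that $c$ is feasible, while $v(X_u,c)>2\eta$ for more than $n^3$ indices $u\notin B$, is at most $2^{-n^3}$.

There are at most $2^n$ sign vectors $\omega$. The union of these bad events therefore has probability at most $2^{-n}$ for large $n$. By Fubini's theorem, we can fix the variables so that the probability of the union, over the points alone, tends to $0$ as $n\to\infty$.

Now fix the hidden parameters and $\omega$. We claim that the type is separated with probability $1-O(n^{-4})$. There are three ways to fail.

1. An unattached fine neuron falls in a block at some $X_u$. This has probability $O(sn\cdot n^{-20})$.
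2. Apart from that, a fine entry can share a variable with a given entry of another row only by falling in one of two cells. These are the same cell, and the cell with the same offset in its own block. The total probability is $O(s^2n^2\cdot n^{-40})$.
3. A fine neuron $i$ can share a variable with a coarse neuron $j$ in the same row. By (∗), neuron $j$ meets $O(n^{20})$ blocks, so $z_i-z_j$ must be within $1$ of one of $O(n^{20})$ fixed numbers. Its density is at most $2n^{-39}$. The total probability is $O(sn^2\cdot n^{-19})$.

Next, by Chebyshev's inequality, $c'$ is feasible with probability at least $1-sn^{-14}$.

Finally, each candidate depends only on the points indexed by its set $B$. Suppose that it violates (9) on a set of measure greater than $n^{-9}/2$. By Chernoff's inequality, it then violates (9) at more than $n^3$ of the other points, except with probability $e^{-cn^4}$. We can sum this bound over all candidates.

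So there is a choice of points for which all the favorable events occur. A feasible candidate for these points proves the lemma. ∎

**Lemma 8.** *There is a space $F$, depending only on the hidden parameters, with $\dim F\le(2^d+k)n^{d/(d+1)}$ and the following property. If $v(x,c)\le2\eta$ outside a set of measure $n^{-9}/2$, then the fine part of $g_c$ is within $Cn^4\eta$ of some $P\in F$, outside a set of measure $C/n$.*

*Proof.* Call $x$ *good* if $v(x,c)\le2\eta$ and no unattached fine neuron falls in a block. The other points have measure at most $n^{-9}$.

Divide $I^d$ into cubes of side $n^{-4}$. Consider the $O(n^2)$ nonzero affine functions among $z_i-z_j$, $t_i-t_j$, $t_i$ and $t_i-J_\ell$, where $\ell$ is the level of $i$. Call a cube *regular* if it meets two conditions:

* each of these functions $a$ satisfies $|a|\ge n^{-4}\|a\|_\infty$ on the cube;
* the good points fill at least a fraction $1-n^{-8}$ of the cube.

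For affine $a\neq0$, the set $\{|a|\le\delta\|a\|_\infty\}$ has measure $O(\delta)$, and $|\nabla a|_1\le2\|a\|_\infty$. So the irregular cubes have total measure $O(1/n)$.

On a regular cube, an attached neuron is either inside its block throughout or outside all blocks throughout. The alternative is the same for all members of a team, since their $t_i$ differ by at most $n^{-2}$ and each varies by at least $n^{36}$ on the cube.

For a set $\mathcal T$ of neurons attached at level $\ell$, let $c^{\mathcal T}\in\mathbf R^{N_\ell}$ have as its $a$th entry the sum of $c_i$ over the members attached to $(\ell,a)$. We claim that a team which is inside its blocks on some regular cube satisfies
$$|U_\ell c^{\mathcal T}|_\infty\le4n^2\eta,\qquad\tau_\ell|c^{\mathcal T}|_\infty/J_\ell\le4n^2\eta.\tag{10}$$

To prove this, list the level-$\ell$ neurons that are inside their blocks on this cube, in increasing order of $t_i$. The order is the same throughout the cube. If consecutive neurons $i,j$ belong to different teams, then $t_j-t_i\ge n^{-7}$ there. The fractional part of $t_i$ is at least $1-n^{-7}$ on a fraction at least $n^{-7}/2$ of the cube. Hence $\lfloor t_i(x)\rfloor<\lfloor t_j(x)\rfloor$ at some good point $x$.

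At that point, the initial segment of the list ending with $i$ is a union of at most $n$ complete groups of equal offset. By (8), the entries of $U_\ell c^{\mathcal S}$ and $\tau_\ell c^{\mathcal S}/J_\ell$ for such a group $\mathcal S$ are coefficients of variables, so their moduli are at most $2\eta$. The initial segment therefore satisfies (10) with $2n\eta$ on the right, and so does the whole list. A team consists of at most $n$ runs, each a difference of two such segments. This proves (10).

Apply the same argument to the fine neurons that are unattached or outside their blocks, using $z_i$ in place of $t_i$ and the variables $\zeta_u$. It shows that every bundle $\mathcal B$ which is outside its block on some regular cube satisfies
$$\Big|\sum_{i\in\mathcal B}c_i\Big|\le4n^2\eta.\tag{11}$$

Choose a representative $t_{\mathcal T}$ for each team. Outside a set of measure $O(1/n)$, the point $x$ is good, lies in a regular cube, and gives all members of each team the same value $\lfloor t_i(x)\rfloor$. At such a point, the terms containing variables contribute $O(n\eta)$ to the fine part. The rest is the sum, over the teams inside their blocks, of
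$$\tau_\ell\sum_ac_a^{\mathcal T}P_{\ell,a}\big(\lfloor t_{\mathcal T}(x)\rfloor/J_\ell\big).\tag{12}$$
By (11), teams that are outside their blocks on some regular cube contribute $O(n^3\eta)$ in total. Every other team appears in (12) at all the points under consideration, and satisfies (10). We distinguish two cases.

If $L_\ell\le n^{1/(d+1)}$, remove the integer part in (12). This gives a polynomial in $x$ of degree less than $n^{1/(d+1)}$. By (10) and $|P_{\ell,a}'|\le2kn$, the total error is $O(n^4\eta)$.

If $L_\ell>n^{1/(d+1)}$, let $E_{\mathcal T}$ be the set of columns used by the team. By (6) and (10), the expression (12) is within $4n^2\eta$ of a member of
$$F_{\mathcal T}=\Big\{\sum_vy_vT_v\big(\lfloor t_{\mathcal T}\rfloor/J_\ell\big):y\in V_\ell(E_{\mathcal T})\Big\}.$$
Since $|E_{\mathcal T}|\le n<L_\ell^{d+1}$, Lemma 2(b) gives $\dim F_{\mathcal T}\le k|\mathcal T|\,n^{-1/(d+1)}$.

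Let $F$ be the sum of the polynomials of degree less than $n^{1/(d+1)}$ and the spaces $F_{\mathcal T}$ of all teams with $L_\ell>n^{1/(d+1)}$. It has the required dimension and does not depend on $c$. ∎

*Proof of Theorem 3.* (i) Put $y=x/(2\sqrt d)$. Extend $f$ and approximate it within $CL^{-r}$ by a polynomial $P(y)$ of degree less than $L$, bounded by $C$ on the unit ball. For $d\ge2$, Petrushev's formula [24] reads
$$P(y)=\sum_{j<L}\gamma_j\int_{\mathbf S^{d-1}}\big\langle P,\mathcal U_j(e\cdot\,)\big\rangle\,\mathcal U_j(e\cdot y)\,de.$$
Here the inner product is that of $L^2$ on the ball, $\mathcal U_j$ is a normalized Gegenbauer polynomial of degree $j$, and both $\gamma_j$ and $\max_{[-1,1]}|\mathcal U_j|$ grow polynomially. The integrand has degree less than $2L$ in $e$, so a positive cubature with $O(L^{d-1})$ nodes is exact. Thus $P$ is a sum of $O(L^{d-1})$ ridge polynomials of degree less than $L$, whose Chebyshev coefficients are at most $L^C$. For $d=1$ this is immediate.

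For each direction $e$, apply Lemma 2(a) with $j=O(\log L)$, and use the level-$\ell$ neurons
$$g\big(o_q+J_\ell(1+e\cdot y)/2\big)$$
with output weights $c/\tau_\ell$. They have the same offset at every point, so the variables $\xi$ cancel exactly. The rounding and the variables $\zeta$ cause a total error of at most $CL^C/J_\ell$. This is $O(L^{-r})$ if $A_1$ is large enough. We have used $O(8^\ell L^d\log L)=O(L^{d+\varepsilon})$ neurons, with polynomially bounded hidden parameters. The approximation bound follows.

On any $s$ points, $\mathcal N_n(n^A)$ restricts to a union of at most $(Csn^A)^{(d+1)n}$ spaces of dimension at most $n$. Its pseudo-dimension is therefore $O(n\log(n+1))$, and (2) gives the risk bound.

(ii) Suppose that $\|\pi g_{c'}-f_\omega\|_2<n^{-\beta}$ for some $c'$. Apply Lemmas 7 and 8, and put $h=n^{-42}$. The coarse part of $g_c$ takes the same value at $x$ and $x+he_1$, outside a set of measure $O(nWh)=O(1/n)$. Hence, for some $P\in F$,
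$$|\Delta_hf_\omega-\Delta_hP|\le Cn^4\eta=Cn^{-43-r/(d+1)}=o(h\nu^{-r})$$
outside a set of measure $O(1/n)$. Lemma 3, applied to $\Delta_hF$, excludes this for at least half of the $\omega$.

(iii) Put $n=\lfloor m^{1/(2\beta+1)}\rfloor$, so that $m^{A'}\le e^n$ for large $m$. With probability at least $\frac12$, the hidden parameters are such that the conditional probability of uniqueness is at least $\frac12$. Fix such parameters, and let $D$ be the dimension of their span in $L^2(I^d)$.

If $D\le n$, the proof of (ii) shows that the risk is at least $n^{-2\beta}$ for half of the $f_\omega$.

If $D>n$, take $f_\rho=0$. Let $\varphi(x)\in\mathbf R^D$ be the vector of values of a basis, and let $X$ be the input sample. When the minimizer is unique, its variance at $x$ is $K_X(x)/4$, where
$$K_X(x)=\varphi(x)^T\Big(\sum_{x_i\in X}\varphi(x_i)\varphi(x_i)^T\Big)^{-1}\varphi(x).$$
Let $X'$ be an independent copy of $X$. Both give uniqueness with probability at least $\frac14$. On this event, the numbers $K_{X\cup X'}(x)$, $x\in X\cup X'$, sum to $D$. For $x\in X'$ they are at most $\min\{1,K_X(x)\}$. By the symmetry between $X$ and $X'$, and by (7), the risk is at least $cD/m$.

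In both cases, the risk at $0$ plus the average risk over the $f_\omega$ is at least $cm^{-2\beta/(2\beta+1)}$. Integrating over the mechanism completes the proof. ∎

## VI. Conclusions

On the classical smoothness classes, the worst-case price of an untrained hidden layer is given by $1/\beta=1/\alpha+d/r$. An optimal FNN can always be matched by squaring the number of neurons, and sometimes this is essentially necessary. In that case the learning exponent falls from $2r/(2r+d)$ to $r/(r+d)$, with or without $l^2$ regularization. So the degrading class in the question of [4] is nonempty, even when ELM is tuned as well as possible.

These results do not give a necessary and sufficient criterion for an individual activation function. Our examples are constructed for the purpose, their trained networks use very large output weights, and we make no claim about the cost of training. Theorem 3 also requires large $r$ and does not cover regularization. For additive neurons in several variables, a gap remains.

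**Question 1.** Let $d\ge2$, and consider additive neurons for which FNN is almost optimal. For large $r$, Theorem 1 guarantees an approximation exponent close to $r/(2d)$ for ELM, while Theorem 3 gives an example limited to $r/(d+1)+O(1)$. What is the true worst case?

## References

[1] G.-B. Huang, Q.-Y. Zhu and C.-K. Siew, Extreme learning machine: theory and applications, *Neurocomputing* 70 (2006).

[2] G.-B. Huang, L. Chen and C.-K. Siew, Universal approximation using incremental constructive feedforward networks with random hidden nodes, *IEEE Trans. Neural Netw.* 17 (2006).

[3] X. Liu, S. Lin, J. Fang and Z. Xu, Is extreme learning machine feasible? A theoretical assessment (Part I), *IEEE Trans. Neural Netw. Learn. Syst.* 26 (2015).

[4] S. Lin, X. Liu, J. Fang and Z. Xu, Is extreme learning machine feasible? A theoretical assessment (Part II), *IEEE Trans. Neural Netw. Learn. Syst.* 26 (2015).

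[5] H. N. Mhaskar, Neural networks for optimal approximation of smooth and analytic functions, *Neural Comput.* 8 (1996).

[6] X. Liu, T. Mao and J. Xu, Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks, arXiv:2505.00351.

[7] Z. Fu and Y. Wang, Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks, arXiv:2608.19797.

[8] J. Li, T. Mao and J. Xu, Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations, arXiv:2608.18520.

[9] Y. Liu, T. Mao and J. Xu, Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains, arXiv:2611.13952.

[10] A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, *IEEE Trans. Inf. Theory* 39 (1993).

[11] D. L. Donoho and I. M. Johnstone, Minimax estimation via wavelet shrinkage, *Ann. Statist.* 26 (1998).

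[12] G. Yehudai and O. Shamir, On the power and limitations of random features for understanding neural networks, *NeurIPS* (2019).

[13] V. Maiorov and A. Pinkus, Lower bounds for approximation by MLP neural networks, *Neurocomputing* 25 (1999).

[14] R. C. Merkle, A digital signature based on a conventional encryption function, *CRYPTO* (1987).

[15] M. Sipser and D. A. Spielman, Expander codes, *IEEE Trans. Inf. Theory* 42 (1996).

[16] S. Arora, L. Babai, J. Stern and Z. Sweedyk, The hardness of approximate optima in lattices, codes, and systems of linear equations, *J. Comput. System Sci.* 54 (1997).

[17] V. Guruswami and S. Kopparty, Explicit subspace designs, *Combinatorica* 36 (2016).

[18] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova and P. Wojtaszczyk, Convergence rates for greedy algorithms in reduced basis methods, *SIAM J. Math. Anal.* 43 (2011).

[19] R. DeVore, G. Petrova and P. Wojtaszczyk, Greedy algorithms for reduced bases in Banach spaces, *Constr. Approx.* 37 (2013).

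[20] L. Györfi, M. Kohler, A. Krzyżak and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*, Springer, 2002.

[21] V. Maiorov and J. Ratsaby, On the degree of approximation by manifolds of finite pseudo-dimension, *Constr. Approx.* 15 (1999).

[22] A. Zygmund, *Trigonometric Series*, Vol. I, Cambridge University Press, 1959.

[23] S. Floyd and M. Warmuth, Sample compression, learnability, and the Vapnik–Chervonenkis dimension, *Mach. Learn.* 21 (1995).

[24] P. P. Petrushev, Approximation by ridge functions and neural networks, *SIAM J. Math. Anal.* 30 (1998).
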